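\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Bset}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of consistency for node selection\\ in network classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier for networks is easier to interpret when it involves few nodes.
Arroyo Reli\'on, Kessler, Levina and Taylor obtain such classifiers with an
overlapping sparse group lasso, and state two rates of convergence together with
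a guarantee that no inactive node is selected. Their argument passes through a
general primal-dual theorem. Here we derive all three conclusions from one
elementary inequality, evaluated in two directions. The rates need no
irrepresentability condition. The selection guarantee is false as printed, and we
prove it with a corrected irrepresentability condition, for the same range of
tuning parameters. Examples with the logistic loss show that a correction is
necessary, and that the constant in the sample size condition has to depend on
the number of active nodes.
\end{abstract}

\noindent\textit{Keywords:} graph classification, overlapping group lasso,
irrepresentability, variable selection.

\section{Introduction}\label{sec:intro}

In brain connectomics each subject is described by a weighted network on a common
set of $N$ nodes, and one would like to know which nodes distinguish patients from
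controls. \citet{aklt}, henceforth AKLT, fit a linear classifier with a penalty
that treats the edges at each node as a group. Their main theoretical result,
Proposition~1 of that paper, makes three claims for a sample of $n$ networks. The
estimation error is $O_P(N\sqrt{\log N/n})$ in general. Under an
irrepresentability condition it improves to $O_P(G\sqrt{\log N/n})$, where $G$ is
the number of active nodes. Under the same condition, no inactive node is selected
with high probability.

The usual approach to the last kind of claim is the primal-dual witness method
\citep{wainwright,ravikumar,li}. One solves the problem restricted to the true
model, constructs a dual vector, checks its strict feasibility, and deduces that
there are no other solutions. \citet{lee} carry this out for geometrically
decomposable penalties. AKLT reduce their claim to that theorem by replicating
variables and proving four lemmas, on decomposability, irrepresentability, the
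dual norm of the score, and compatibility constants. We know of no other proof of
their result. Selection with overlapping groups under the squared loss is studied
by \citet{jenatton}.

A second approach works with the estimator itself, and is the closest to ours. For
the noiseless lasso, \citet[Lemmas 6.1 and 6.2]{vdgb} eliminate the active block
from the optimality equations, multiply by the inactive coefficients, and use the
nonnegativity of a Schur complement; see \citet{bvdg} for the noisy case.
\citet{vdgm} exclude false positives for $\ell_1$-penalized quasi-likelihood, in a
framework with bounded covariates and oracle inequalities based on a compatibility
constant. With a nonquadratic loss the difficulty is that the Schur complement
argument needs the estimator to be close to the target, while curvature on the
true model gives closeness only after the estimator is known to lie in that model.

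Our goal is a proof that needs neither a dual vector nor a preliminary oracle
inequality. We keep the Schur complement idea, and minimize over a small ball in a
norm chosen so that the corresponding direction is always feasible. A single
inequality then shows, in one direction, that the minimizer lies in the true
model, and, in another, that it lies strictly inside the ball. The second step is
the familiar basic inequality argument, and localization by convexity is also
standard \citep{bvdg,negahban}. The overlap of the groups is handled by weak
decomposability \citep{vdg14}, which here is immediate. What we add is the choice
of ball that lets these pieces fit together. The only probabilistic input is
Hoeffding's inequality.

We obtain both rates of AKLT at full strength. Their selection claim cannot be
proved as printed, since their irrepresentability condition does not imply it. We
give a counterexample and prove the claim under a corrected condition.

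Section~\ref{sec:model} describes the estimator, Section~\ref{sec:theory} states
the assumptions and results, and Section~\ref{sec:disc} is a short discussion. The
proof is in Appendix~\ref{app:proofs}. The counterexamples, which the proof does
not use, are in Appendix~\ref{app:examples}.

\section{A framework for node selection}\label{sec:model}

\subsection{The penalized classifier}

Let $\Bset$ be the space of symmetric $N\times N$ matrices with zero diagonal, with
inner product $\ip{A}{B}=\operatorname{Tr}(A^TB)$. Derivatives and orthogonal
complements are taken in $\Bset$. The norms $\|\cdot\|_p$ are entrywise, and
$B_{(i)}$ is row $i$ of $B$. Given networks $A^{(1)},\dots,A^{(n)}\in\Bset$ with
labels $Y_1,\dots,Y_n$, the estimator $\hat B$ minimizes $\ell+\Omega$ over
$\Bset$, where
\begin{equation}\label{eq:problem}
\ell(B)=\frac1n\sum_{l=1}^n\tilde\ell(Y_l,A^{(l)};B),\qquad
\Omega(B)=\lambda\Big(\sum_{i=1}^N\|B_{(i)}\|_2+\rho\|B\|_1\Big),
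\end{equation}
with $\lambda>0$ and $\rho\ge0$. The classifier of AKLT corresponds to
\begin{equation}\label{eq:logistic}
\tilde\ell(Y,A;B)=\log\{1+\exp(-Y\ip AB+b)\}+\frac\gamma2\|B\|_2^2,
\end{equation}
where $\gamma>0$ is a fixed constant. As in their analysis, $\ell$ is the whole
smooth part of the objective, and the intercept $b$ is held fixed. We allow the
first term of \eqref{eq:logistic} to be any convex, twice continuously
differentiable function of $B$.

\subsection{Active and inactive edges}

Let $\G$ be the set of active nodes, of size $G\ge2$, and let $\M\subseteq\Bset$
consist of the matrices supported on $\G\times\G$. The target $B^\star$ belongs to
$\M$. Write $B_\M$ for the orthogonal projection of $B$ on $\M$, and $\hat\G$ for
the set of nonzero rows of $\hat B$. Thus $\hat\G\subseteq\G$ means exactly that
$\hat B\in\M$. For $D\in\M^\perp$, put
\[
\Omega_0(D)=\lambda\Big(\sum_{i\notin\G}\|D_{(i)}\|_2+\rho\|D\|_1\Big).
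\]
Deleting entries from an active row cannot increase its norm, so
\begin{equation}\label{eq:split}
\Omega(B)\ge\Omega(B_\M)+\Omega_0(B-B_\M).
\end{equation}

\section{Theory}\label{sec:theory}

We number the assumptions as AKLT do. The first two concern the Hessian of the
observed loss, and we write $Q=\nabla^2\ell(B^\star)$.

\begin{assump}[Restricted strong convexity]\label{as:rsc}
There are $m,r_0>0$ and $L\ge0$ such that, whenever $\|B-B^\star\|_2\le r_0$,
\[
\|\nabla^2\ell(B)-Q\|_2\le L\|B-B^\star\|_2,\qquad\text{and}\qquad
\ip{X}{\nabla^2\ell(B)X}\ge m\|X\|_2^2\quad\text{if }B,X\in\M.
\]
\end{assump}

Since $Q$ is then positive definite on $\M$, there is a unique linear map
$T:\M^\perp\to\M$ with
\begin{equation}\label{eq:T}
\ip{X}{Q(D-TD)}=0\qquad\text{for all }X\in\M,\ D\in\M^\perp.
\end{equation}
For $(i,j)\notin\G\times\G$ with $i\neq j$, let $H_{ij}=TE_{ij}$, where
$E_{ij}=(e_ie_j^T+e_je_i^T)/2$, and set $H_{ii}=0$. The matrix $H_{ij}$ holds the
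coefficients in the regression of edge $(i,j)$ on the active edges. It is called
$H_{(i,j),\G}$ by AKLT.

\begin{assump}[Irrepresentability, corrected]\label{as:irr}
There is $\tau\in(0,1)$ such that $\|H_{ij}\|_1\le1-\tau$ for all
$(i,j)\notin\G\times\G$.
\end{assump}

This is the usual condition for the lasso \citep{tropp,zhaoyu,wainwright}. The
condition of AKLT is instead
\begin{equation}\label{eq:printed}
\max_{i\notin\G}\Big\|\Big(\sum_{k\in\G}\|(H_{ij})_{(k)}\|_2\Big)_{j=1}^N\Big\|_2
\le1-\tau .
\end{equation}

\begin{assump}[Sub-Gaussian score]\label{as:score}
The observations are independent, and every entry $Z$ of each score
$\nabla\tilde\ell(Y_l,A^{(l)};B^\star)$ has mean zero and satisfies
$\prob(|Z|>t)\le2\exp(-t^2/\sigma^2)$ for all $t>0$.
\end{assump}

We have made explicit two conventions of AKLT. The score is centered, as their use
of Hoeffding's inequality requires. The set on which Assumption~\ref{as:rsc} holds
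is a neighborhood of $B^\star$, as any Taylor expansion requires.

Their tuning parameter and their lower bound on $\rho$ are
\begin{gather}
\lambda=c\,\eta\min\Big\{\frac{\sqrt N}{1+\rho},\frac1\rho\Big\},
\qquad\text{where }\eta=\sigma\sqrt{\frac{\log N}{n}},\label{eq:lambda}\\
\rho>\frac1\tau-\frac1{\sqrt G}.\label{eq:rho}
\end{gather}
Note that \eqref{eq:rho} implies $\rho>1/\tau-3/4>1/4$.

\begin{prop}\label{prop:main}
Suppose Assumption~\ref{as:score} holds and $\lambda$ is given by
\eqref{eq:lambda}. There are an absolute constant $c_0$ and an event of
probability at least $1-2/N$ on which the following statements hold.
\begin{enumerate}
\item[(a)] For all $\gamma>0$, $c>0$ and $\rho\ge0$, the minimizer $\hat B$ is
unique and
\[
\|\hat B-B^\star\|_2\le\frac{c_0+2c}{\gamma}\,\sigma N\sqrt{\frac{\log N}n}.
\]
\item[(b)] If moreover $c\ge5c_0$ and $\rho\ge1/4$, then
\[
\|\hat B-B^\star\|_2\le\frac{6c}{\gamma}\,\sigma G\sqrt{\frac{\log N}n}.
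\]
\item[(c)] Let $\gamma\ge0$, and suppose that Assumptions~\ref{as:rsc}
and~\ref{as:irr} and the bound \eqref{eq:rho} hold. Put $\delta=\tau^2/4$. If
$c\ge60c_0/\delta$ and
\begin{equation}\label{eq:n}
n>c_2G^2\sigma^2\log N,\qquad
c_2=c^2\max\Big\{\frac7{mr_0},\frac{294\,LG}{\delta m^2}\Big\}^2,
\end{equation}
then the minimizer $\hat B$ exists, is unique, and satisfies
\[
\hat\G\subseteq\G,\qquad
\|\hat B-B^\star\|_2\le\frac{6c}{m}\,\sigma G\sqrt{\frac{\log N}n}.
\]
\end{enumerate}
In (c), Assumption~\ref{as:irr} and \eqref{eq:rho} may be replaced by the weaker
requirement that $\rho\ge1/4$ and, for some $\delta\in(0,1)$,
\begin{equation}\label{eq:general}
\Omega(TD)\le\Omega_0(D)-\delta\lambda\rho\|D\|_1\qquad\text{for all }D\in\M^\perp.
\end{equation}
\end{prop}

Parts (a) and (b) contain the two rates of AKLT, and show that the second needs
neither irrepresentability nor a lower bound on $n$. Part (c) is the corrected
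selection claim. Condition \eqref{eq:general} is a primal counterpart of
Assumption~3.2 of \citet{lee}. It says that replacing inactive edges by their
regression on the active ones lowers the penalty.

\begin{remark}
The proof of (a) and (b) uses $\gamma$ as a lower bound for the curvature of
$\ell$ between $B^\star$ and $\hat B$, and any other such bound can replace it.
AKLT use $m$ at this step of (a), although Assumption~\ref{as:rsc} provides it only
within $\M$. Some curvature outside $\M$ is needed. Suppose that $\gamma=0$ in
\eqref{eq:logistic}, and that the weight of an inactive edge is always
$s>1+1/\rho$ times that of an active edge. Moving a nonzero coefficient $x$ from
the active edge to the inactive one, as $x/s$, preserves the loss and lowers the
penalty. The active coefficient is therefore estimated by zero for every $n$.
\end{remark}

Two features of (c) call for an explanation. The first is the replacement of
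\eqref{eq:printed}. The proof of Lemma~2 of AKLT bounds the effect of the active
subgradient by a supremum over matrices whose rows have norm at most one. This
leaves out the lasso part of the subgradient, whose rows can have norm
$\rho\sqrt{G-1}$. The second is that $c_2$ depends on $G$ when $L>0$. The same is
true in the proof of AKLT, where the constant is a function of the compatibility
constant $\sqrt G+\rho\sqrt{G(G-1)}$. The next result shows that neither feature
is an artifact of the proof.

\begin{prop}\label{prop:examples}
Fix $\gamma>0$, $c>0$ and $\tau\in(0,1)$, and use the loss \eqref{eq:logistic} with
$b=0$. Let $G\to\infty$, $N=G+2$ and $n/(G^2\log N)\to\infty$, and let
$\lambda,\rho$ satisfy \eqref{eq:lambda} and \eqref{eq:rho}. In each of the
following cases there are i.i.d.\ models that satisfy Assumptions~\ref{as:rsc}
and~\ref{as:score} with $m=\gamma$, $L=1$, $\sigma=2$ and every $r_0$, and for which
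$\prob(\hat\G\subseteq\G)\to0$.
\begin{enumerate}
\item[(i)] The sample size grows as fast as one likes, and \eqref{eq:printed}
holds for every sample once $G$ is large.
\item[(ii)] The sample size is $o(G^4\log N)$, and both \eqref{eq:printed} and
Assumption~\ref{as:irr} hold with probability tending to one.
\end{enumerate}
\end{prop}

\section{Discussion}\label{sec:disc}

Apart from convexity, the triangle inequality and simple norm comparisons, the
only property of the penalty that we use is \eqref{eq:split}. This is why the
overlap between groups causes no work, and why the dual norm never has to be
examined. The results also separate the two goals of the method. Consistent
estimation requires only that $n$ grow faster than $G^2\log N$. Excluding every
inactive node can require $n$ of order $G^4\log N$, and by
Proposition~\ref{prop:main}(c) this order is enough. The examples are worst cases
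under the stated assumptions, and do not bear on the empirical findings of AKLT.

\appendix

\section{Proofs}\label{app:proofs}

We first state the inequality on which the proof rests. Taking $W$ to be the
estimation error gives the rates, and taking $W=D-TD$ gives selection.

\begin{lemma}\label{lem:key}
Let $\tilde B$ minimize $\ell+\Omega$ over a convex set $K\subseteq\Bset$, and let
$D=\tilde B-\tilde B_\M$. If $\tilde B-W\in K\cap\M$, then
\[
\ip{\nabla\ell(\tilde B)}{W}\le\Omega(W_\M)-\Omega_0(D).
\]
\end{lemma}

\begin{proof}
For $0<t\le1$, minimality and the convexity of $\Omega$ give
\[
\ell(\tilde B)-\ell(\tilde B-tW)\le t\{\Omega(\tilde B-W)-\Omega(\tilde B)\}.
\]
Since $\tilde B-W=\tilde B_\M-W_\M$, the triangle inequality and \eqref{eq:split}
bound the term in braces by $\Omega(W_\M)-\Omega_0(D)$. Divide by $t$ and let
$t\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
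Write $\xi=\nabla\ell(B^\star)$ and $a=\lambda\rho$. Hoeffding's inequality for
independent centered sub-Gaussian variables \citep[Theorem 2.6.2]{vershynin} gives
$\prob(|\xi_{ij}|>t)\le2\exp(-\kappa nt^2/\sigma^2)$ with an absolute constant
$\kappa>0$. Put $c_0=\sqrt{3/\kappa}$ and $\varepsilon=c_0\eta$. By a union bound,
$\|\xi\|_\infty\le\varepsilon$ with probability at least $1-2/N$. We work on this
event.

By \eqref{eq:lambda}, $\lambda\le c\eta\sqrt N$ and $a\le c\eta$. If $\rho\ge1/4$,
then $1+\rho\le5\rho$, and so
\begin{equation}\label{eq:five}
a\ge c\eta/5,\qquad \Omega(B)\le\lambda(1+\rho)\|B\|_1\le5a\|B\|_1 .
\end{equation}

\emph{Part (a).} The objective is $\gamma$-strongly convex, so it has a unique
minimizer. Lemma~\ref{lem:key} with $K=\Bset$ and $W=\Delta=\hat B-B^\star$ gives
\[
\gamma\|\Delta\|_2^2\le\ip{\nabla\ell(\hat B)-\xi}{\Delta}
\le\Omega(\Delta_\M)+\varepsilon\|\Delta\|_1
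\le(\lambda\sqrt N+aN+\varepsilon N)\|\Delta\|_2 ,
\]
and the factor in parentheses is at most $(2c+c_0)N\eta$.

\emph{Part (b).} Here $\varepsilon\le a$ by \eqref{eq:five}. Let $\tilde B$ be a
minimizer over any convex set $K$ containing $B^\star$, and write
$\tilde B-B^\star=\Delta=\Delta_\M+D$. Lemma~\ref{lem:key} with $W=\Delta$ gives
\begin{equation}\label{eq:rate}
\ip{\nabla\ell(\tilde B)-\xi}{\Delta}
\le(5a+\varepsilon)\|\Delta_\M\|_1-(a-\varepsilon)\|D\|_1
\le6aG\|\Delta\|_2 .
\end{equation}
Take $K=\Bset$ and bound the left side below by $\gamma\|\Delta\|_2^2$.

\emph{Part (c).} Assumption~\ref{as:irr} gives $\|TD\|_1\le(1-\tau)\|D\|_1$,
because $TD=\sum D_{ij}H_{ij}$. From $\rho>1/\tau-3/4$ we get
$(1+1/\rho)(1-\tau)\le1-\tau^2/(4-3\tau)\le1-\delta$. Hence
$\Omega(TD)\le(1-\delta)a\|D\|_1$, and \eqref{eq:general} holds. From now on we use
only \eqref{eq:general} and $\rho\ge1/4$ in place of these hypotheses. They imply
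$a\|TD\|_1\le\Omega(TD)\le\Omega(D)\le5a\|D\|_1$, so that
\begin{equation}\label{eq:six}
\|D-TD\|_1\le6\|D\|_1 .
\end{equation}
Set $r=7aG/m$. The conditions on $c$ and $n$, together with
$c\eta/5\le a\le c\eta$, give
\begin{equation}\label{eq:small}
r\le r_0,\qquad\varepsilon\le\delta a/12,\qquad Lr^2/2<\delta a/12 .
\end{equation}

Split each $\Delta\in\Bset$ linearly as $\Delta=X+V$, where
\[
D=\Delta-\Delta_\M,\qquad V=D-TD,\qquad X=\Delta-V\in\M .
\]
Then $\|X\|_2+\|V\|_2$ is a norm of $\Delta$. It is at least $\|\Delta\|_2$, with
equality on $\M$. Let $K$ be the closed ball of radius $r$ about $B^\star$ in this
norm. It is compact, so $\ell+\Omega$ attains its minimum over $K$. Let
$\tilde B=B^\star+\Delta$ be any minimizer over $K$.

By the choice of norm, $\tilde B-V=B^\star+X\in K\cap\M$. Lemma~\ref{lem:key} with
$W=V$, followed by \eqref{eq:general}, therefore gives
\[
\ip{\nabla\ell(\tilde B)}{V}\le\Omega(TD)-\Omega_0(D)\le-\delta a\|D\|_1 .
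\]
On the other hand, $\nabla\ell(\tilde B)=\xi+Q\Delta+R$ with $\|R\|_2\le Lr^2/2$ by
Assumption~\ref{as:rsc}, and $\ip{Q\Delta}{V}=\ip{QV}{V}\ge0$ by \eqref{eq:T} and
convexity. Using \eqref{eq:six},
\[
\ip{\nabla\ell(\tilde B)}{V}\ge-6(\varepsilon+Lr^2/2)\|D\|_1 .
\]
In view of \eqref{eq:small}, the two bounds force $D=0$, that is, $\tilde B\in\M$.

Assumption~\ref{as:rsc} now bounds the left side of \eqref{eq:rate} below by
$m\|\Delta\|_2^2$, so $\|\Delta\|_2\le6aG/m<r$. Thus every minimizer over $K$ lies in
$\M$ and in the interior of $K$. There is only one, because the objective is
strictly convex on $K\cap\M$. It is therefore a strict local minimizer of a convex
function, and hence the unique global minimizer.
\end{proof}

\section{Counterexamples}\label{app:examples}

In both examples the penalty shrinks the active block by an amount of order
$G\eta$. This produces a gradient on one inactive edge, where the penalty can
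absorb only $O(\eta)$. The effect is of first order in case (i) and of second order
in case (ii).

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
\emph{The models.} Let $\phi(t)=\log(1+e^{-t})$, let $U$ be uniform on $[0,1]$, and
let $\theta$ minimize $\Ex\phi(xU)+\gamma x^2/2$ over $x$. Then $\theta>0$ and
$\gamma\theta=-\Ex[U\phi'(\theta U)]\le1/4$. The functions
\[
\psi_j(u)=u^j\phi^{(j+1)}(\theta u),\qquad j=0,1,2,
\]
vanish at $0$ to orders $0$, $1$ and $3$, so they are linearly independent. Take
\[
(k,\alpha)=(1,G^{-3/4})\ \text{ in case (i)},\qquad
(k,\alpha)=(2,1)\ \text{ in case (ii)}.
\]
By Gram--Schmidt in $L^2[0,1]$, there is a continuous function $w$ with $|w|\le1$
that is orthogonal to $\psi_0,\dots,\psi_{k-1}$ but not to $\psi_k$. Consequently
\[
q(x)=\Ex[\phi'(xU)w(U)]
\]
has a zero of order exactly $k$ at $\theta$. None of $\theta$, $w$, $q$ depends on
$G$.

Let $\G=\{1,\dots,G\}$. Let $J\in\M$ have all off-diagonal entries in $\G\times\G$
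equal to $\{G(G-1)\}^{-1/2}$, and let $F=\sqrt2E_{G+1,G+2}$. The matrices $J$ and
$F$ are orthonormal. With $Y$ a uniform random sign independent of $U$, set
\[
A=Y\{UJ+\alpha w(U)F\},\qquad B^\star=\theta J .
\]
We write $\Ex_n$ for the average over $n$ independent copies.

\emph{The assumptions.} The score at $B^\star$ is
$\phi'(\theta U)\{UJ+\alpha w(U)F\}+\gamma\theta J$. It has mean zero and entries
bounded by one, which gives Assumption~\ref{as:score} with $\sigma=2$.
Assumption~\ref{as:rsc} holds with $m=\gamma$ and $L=1$, since $|\phi'''|\le1/4$ and
$\|A\|_2^3\le2^{3/2}$. Solving \eqref{eq:T} gives
\[
TD=\alpha h\ip FD\,J,\qquad
h=\frac{\Ex_n[\psi_1(U)w(U)]}{\gamma+\Ex_n[U^2\phi''(\theta U)]} .
\]
Hence the left side of \eqref{eq:printed} equals $\alpha|h|\sqrt{G/2}$, and
$\max\|H_{ij}\|_1\le\alpha|h|G$. In case (i) the first quantity tends to zero
uniformly over samples, as $|h|\le1/\gamma$. In case (ii) the numerator of $h$ is
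centered, so both quantities are $O_P(G/\sqrt n)=o_P(1)$.

\emph{Failure of selection.} The objective is strictly convex and invariant under
permutations of $\G$. So if $\hat B\in\M$, then $\hat B=\hat xJ$, where $\hat x$ is
defined as the minimizer of $f(x)+\Omega(J)|x|$ and $f(x)=\ell(xJ)$. By
\eqref{eq:five} and $\lambda\rho\le c\eta$, we have $\Omega(J)\asymp G\eta\to0$ and
$\Omega(F)=O(\eta)$. Also $\gamma\le f''\le\gamma+1/4$ and
$f'(\theta)=O_P(n^{-1/2})=o_P(\eta)$. Therefore, with probability tending to one,
the root of $f'(x)=-\Omega(J)$ is positive, equals $\hat x$, and satisfies
\[
\theta-\hat x\asymp G\eta,\qquad\text{whence}\qquad |q(\hat x)|\asymp(G\eta)^k .
\]
Let $q_n(x)=\Ex_n[\phi'(xU)w(U)]$. Then
\[
\sup_{[0,\theta]}|q_n-q|\le|q_n(0)-q(0)|+\int_0^\theta|q_n'-q'| .
\]
The right side has expectation at most $(1+\theta)/\sqrt n$, so it is $o_P(\eta)$.
For $\hat xJ$ to be optimal in the directions $\pm F$, it is necessary that
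\[
\alpha|q_n(\hat x)|=|\ip{\nabla\ell(\hat xJ)}{F}|\le\Omega(F)=O(\eta).
\]
This fails with probability tending to one whenever
$\alpha(G\eta)^k/\eta\to\infty$. The ratio is $G^{1/4}$ in case (i). In case (ii) it
is $G^2\eta$, which tends to infinity because $n=o(G^4\log N)$.
\end{proof}

\end{document}
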